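\documentclass[12pt,onecolumn,fleqn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Minimal order distributed observers for linear systems with a given information pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the number of states that a network of local observers needs in order to reconstruct the state of a continuous-time linear time-invariant (LTI) plant at every node, at an arbitrarily prescribed exponential rate. For an observable plant of order $n$ and a strongly connected graph with $N\geq 2$ nodes, Han, Trentelman, Wang and Shen showed that $Nn-\sum_i p_i$ states suffice, where $p_i$ is the rank of the $i$th local output matrix, and they asked for the minimum. We determine all achievable local orders for every fixed information pattern. Our conditions are necessary for locally Lipschitz nonlinear time-varying observers, and sufficient for linear observers with periodic gains. If the nodes exchange only their state estimates, and may feed received estimates directly into their own along a fixed acyclic subgraph chosen by the designer, then the minimal order lies between $n-\max_i p_i$ and $n-\max_i p_i+N-2$. The lower value is attained, with constant gains, on Hamiltonian graphs and on 2-connected undirected graphs. Constant gains also attain the minimum if the plant matrix is cyclic, whereas for other plants they can require $n(N-1)/2$ states. If the feedthrough is forbidden, then $Nn-\sum_i p_i$ is minimal.
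\end{abstract}

\section{Introduction}

Distributed observers for linear plants have been studied intensively during the past fifteen years. The setting is a plant
\begin{equation}\label{plant}
\dot x=Ax,\qquad y_i=C_ix,\quad i=1,\dots,N,
\end{equation}
with $x\in\mathbb R^n$ and $y_i\in\mathbb R^{m_i}$, together with a directed graph on $N$ nodes. Node $i$ measures $y_i$, listens to its neighbours, and has to produce an estimate $\hat x_i$ of the whole state. The outputs are jointly observable, but a single output need not be. The order of a distributed observer is the sum of the state space dimensions of its local observers.

For strongly connected graphs, the order $Nn+N-1$ was obtained in \cite{Park} in discrete time and in \cite{WM} in continuous time. Observers of order $Nn$ were given in \cite{Kim,Mitra,HanS}. Han, Trentelman, Wang and Shen \cite{Han} lowered this to $Nn-\sum_i p_i$, where $p_i=\rank C_i$, thereby extending the reduced order observer of Luenberger \cite{Luen}. Later designs such as \cite{Nozal,Split,Fattore} pursue other goals, and we are not aware of a smaller general bound. The scheme in \cite{Alex} has one state per sensor, but it addresses observability of the plant from the signals at a node, and the memory needed for the reconstruction is not counted. In \cite{Han} it was left open what the minimal order is for a given network graph. Least dimension is also named as a design goal in \cite{WM}.

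The answer depends on which signals a node may use when it forms its estimate. In the present paper we solve the problem for every fixed choice of these signals, under the requirement, also made in \cite{Han}, that any convergence rate can be achieved. Two conditions turn out to be necessary and sufficient. The signals that enter an estimate must have dimension at least $n$, and jointly observable measurements must be able to reach that estimate. For the second purpose, one state at an intermediate node is always enough. The conditions are necessary for locally Lipschitz nonlinear time-varying observers, and sufficient for linear periodic ones.

Our main application keeps the communication constraint of \cite{Han}, so only state estimates are transmitted. In contrast with \cite{Han}, we let an estimate depend directly on received estimates, as long as no algebraic loop arises. For $N\geq2$ the order then drops from $Nn-\sum_ip_i$ to at most $n-\max_ip_i+N-2$. For undirected graphs with at least three nodes and no redundant sensor we find the minimum in closed form. Constant gains attain the minimum if $A$ is cyclic, which is the generic case. For other plants, every LTI observer can exceed the minimum by an arbitrarily large factor. Such a gap also occurs in the architecture of \cite{WM}.

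Several of our tools have a history. Time-varying gains were used in \cite{AM} to remove fixed modes in decentralized control. The use of Lie brackets of edge interactions to couple nodes that are not neighbours is taken from \cite{CE,MGE}. We start from the observer design equations of \cite{Luen,WM}, and we choose coefficients generically as in algebraic network coding \cite{KM}. Dimension bounds by the Borsuk--Ulam theorem are familiar from approximation theory \cite{DHM}.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent\emph{Notation}: Matrices are stacked vertically by $\col(\cdot)$, and void matrices are allowed. For a set $\mc J$ of nodes we put $C_{\mc J}=\col(C_j)_{j\in\mc J}$, and likewise for other indexed quantities. We write $C=\col(C_1,\dots,C_N)$ and $m=\sum_im_i$. Zero rows of $C$ are discarded. Norms are Euclidean. The Moore--Penrose inverse of $M$ is $M^\dagger$, so $MM^\dagger$ is an orthogonal projection. On matrices of full column rank, $M^\dagger$ is continuous and $M^\dagger M=I$. A matrix is \emph{$\beta$-stable} if its eigenvalues have real part less than $-\beta$. We put
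\[
\alpha_0:=\max\big(\{0\}\cup\{-\mathrm{Re}\,\lambda\mid \lambda\text{ is an eigenvalue of }A\}\big).
\]
The largest geometric multiplicity of an eigenvalue of $A$ is denoted by $g$, and $A$ is \emph{cyclic} if $g=1$. We will often use that finitely many nonzero polynomials, with real or complex coefficients, are simultaneously nonzero on an open and dense set of real points.

The network is a directed graph $\mc G=(\mc N,\mc E)$ without self-loops, where $\mc N=\{1,\dots,N\}$. Node $i$ receives from the nodes in $\mc N_i=\{j\mid (j,i)\in\mc E\}$. Paths may have length zero. The graph is \emph{Hamiltonian} if some directed cycle visits every node exactly once, and \emph{undirected} if $\mc E$ is symmetric. In a connected undirected graph, a \emph{cut vertex} is a node whose removal disconnects the graph. A \emph{block} is a maximal connected subgraph that has no cut vertex of its own, and the graph is \emph{2-connected} if it is a single block.

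We recall two known results.

\begin{lemma}[\cite{Luen}]\label{luen}
Let $(F,A)$ be observable and $\beta\in\mathbb R$. There exist a matrix $V$ with $n-\rank F$ rows, a $\beta$-stable matrix $H$ and a matrix $K$ such that $VA=HV+KF$ and $\rank\col(V,F)=n$.
\end{lemma}

\begin{lemma}[\cite{LEC}]\label{st}
Let $s$ and $s'$ be adjacent nodes of a block. The nodes of the block can be ordered so that $s$ is first, $s'$ is last, and every other node has both an earlier and a later neighbour.
\end{lemma}

\subsection{Problem formulation and main result}

The local observer at node $i$ has a state $z_i\in\mathbb R^{n_i}$ with $n_i\geq0$. The total order is $\nu=\sum_in_i$, and $\mc M=\{i\mid n_i\geq1\}$ is the set of nodes that have a state.

Suppose first that only estimates are exchanged. Let $\mc D\subseteq\mc E$ be a set of edges without directed cycles, called the \emph{feedthrough graph}, and put $\mc D_i=\{j\mid(j,i)\in\mc D\}$. We consider local observers
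\begin{equation}\label{est}
\dot z_i=f_i(t,z_i,y_i,\hat x_{\mc N_i}),\qquad \hat x_i=h_i(t,z_i,y_i,\hat x_{\mc D_i}).
\end{equation}
Since $\mc D$ is acyclic, the estimates can be evaluated one after the other. The observer of \cite{Han} is an LTI system of this form with $\mc D=\emptyset$.

More generally, an \emph{information pattern} is a family of sets with $i\in\mc R_i\subseteq\mc S_i\subseteq\mc N$. An observer with this pattern has the form
\begin{equation}\label{pat}
\dot z_i=f_i(t,z_{\mc S_i},y_{\mc S_i}),\qquad \hat x_i=h_i(t,z_{\mc R_i},y_{\mc R_i}).
\end{equation}
The architecture of \cite{WM} has $\mc R_i=\mc S_i=\mc N_i\cup\{i\}$. Eliminating the estimates from the right hand sides of \eqref{est} gives an observer \eqref{pat} with
\begin{equation}\label{induced}
\mc R_i=\{j\mid \mc D\text{ contains a path from $j$ to $i$}\},\qquad \mc S_i=\bigcup_{j\in\mc N_i\cup\{i\}}\mc R_j .
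\end{equation}

Throughout, $f_i$ and $h_i$ are piecewise continuous in $t$ and locally Lipschitz in the other arguments, uniformly on bounded time intervals, and all solutions exist for $t\geq0$. Let $e_i=\hat x_i-x$. An observer \emph{has rate} $\alpha\geq0$ if there is $\beta>\alpha$ such that $e_i(t)=O(e^{-\beta t})$ for all $i$ and all initial states of the plant and the observer. The implied constant may depend on the initial states in any way. In the terminology of \cite{Park}, such an observer achieves omniscience asymptotically. The orders $n_1,\dots,n_N$ are \emph{achievable} in a class of observers if, for every $\alpha\geq0$, the class contains an observer with these orders that has rate $\alpha$.

Given a pattern and local orders, let $\mc U_i$ be the smallest set such that
\begin{equation}\label{U}
\mc R_i\subseteq\mc U_i,\qquad \mc S_j\subseteq\mc U_i\ \text{ for all } j\in\mc U_i\cap\mc M .
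\end{equation}
Only the measurements of the nodes in $\mc U_i$ can influence $\hat x_i$. Our main result is as follows.

\begin{theorem}\label{main}
Let an information pattern and orders $n_1,\dots,n_N$ be given, and consider the conditions
\begin{itemize}
\item[] (A1) $\ \sum_{j\in\mc R_i}n_j+\rank C_{\mc R_i}\geq n$ for all $i\in\mc N$;
\item[] (A2) $\ (C_{\mc U_i},A)$ is observable for all $i\in\mc N$.
\end{itemize}
If these hold, then for every $\alpha\geq0$ there is a linear observer \eqref{pat} with periodic gains that has these orders and rate $\alpha$. Conversely, if some observer \eqref{pat} with these orders has rate $\alpha_0$, then (A1) and (A2) hold.
\end{theorem}

For observers \eqref{est}, node $i$ is called a \emph{root} if $\mc D_i=\emptyset$, and a \emph{relay} if it belongs to $\mc M$ and is not a root. An edge $(j,i)\in\mc E$ is \emph{live} if $(j,i)\in\mc D$ or $i\in\mc M$.

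\begin{theorem}\label{mainE}
Let $\mc D$ be given. The orders $n_1,\dots,n_N$ are achievable by observers \eqref{est} if and only if
\begin{itemize}
\item[] (B1) $\ n_r\geq n-p_r$ for every root $r$;
\item[] (B2) $\ $for every $i$, the outputs of the nodes that have a path of live edges to $i$ are jointly observable.
\end{itemize}
These conditions are already necessary for rate $\alpha_0$. If they hold, the orders are achievable by linear observers \eqref{est} with periodic gains. Moreover, every rate is then obtained by an LTI observer \eqref{est} with $n-p_r$ states at each root $r$, $g$ states at each relay, and no other states.
\end{theorem}

Let $\mu$ be the least total order achievable by observers \eqref{est}, over all feedthrough graphs. By Theorem \ref{mainE}, $\mu$ is the minimum of
\[
\sum_{r\text{ a root}}(n-p_r)+\text{number of relays}
\]
over all choices of $\mc D$ and of the relays for which (B2) holds with $n_r=n-p_r$ at the roots. If $A$ is cyclic, $\mu$ is achievable by LTI observers. The following values are explicit.

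\begin{corollary}\label{cor}
Let $(C,A)$ be observable, let $\mc G$ be strongly connected with $N\geq2$, and put $p_{\max}=\max_ip_i$.
\begin{itemize}
\item[(a)] For $\mc D=\emptyset$, the least achievable order is $Nn-\sum_ip_i$.
\item[(b)] We have $n-p_{\max}\leq\mu\leq n-p_{\max}+N-2$. LTI observers \eqref{est} achieve an order of at most $n-p_{\max}+g(N-2)$.
\item[(c)] If $\mc G$ is Hamiltonian, or undirected and 2-connected, then $\mu=n-p_{\max}$, and this order is achievable by LTI observers.
\item[(d)] Let $\mc G$ be undirected, and let $\kappa_r$ be the number of cut vertices other than $r$. Then $\mu\leq\min_r(n-p_r+\kappa_r)$. Equality holds if $N\geq3$ and the removal of any one output $y_k$ destroys observability.
\end{itemize}
\end{corollary}

The observers are constructed in Section III. The lower bounds are derived in Section IV, where the proofs are completed.

\section{Design of the distributed observer}

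In this section we assume (A1) and (A2), and we fix $\beta>\max\{\alpha,\alpha_0\}$. For $V=\col(V_1,\dots,V_N)$ with $V_j\in\mathbb R^{n_j\times n}$, put $\Lambda_{\mc J}(V)=\col(V_{\mc J},C_{\mc J})$, and define
\[
\Omega:=\{V\in\mathbb R^{\nu\times n}\mid V\text{ has no zero row, and }\rank\Lambda_{\mc R_i}(V)=n\text{ for all }i\}.
\]
By (A1), for each $i$ some $n\times n$ minor of $\Lambda_{\mc R_i}(V)$ is a nonzero polynomial in $V$. Hence $\Omega$ is open and dense. We will make $z=\col(z_1,\dots,z_N)$ track $V(t)x$, where $V(t)\in\Omega$ at all times. Every node can then solve for $x$.

Let $\xi=\col(z,y_1,\dots,y_N)\in\mathbb R^{\nu+m}$, and let $o(b)$ be the node to which the scalar component $\xi_b$ belongs. A pair $(a,b)$ with $a\leq\nu$ and $b\leq\nu+m$ is \emph{direct} if $o(b)\in\mc S_{o(a)}$, and \emph{reachable} if $o(b)\in\mc U_{o(a)}$. The pattern allows $\dot\xi_a$ to depend on $\xi_b$ only for direct pairs. As a first step, we solve the design equation while admitting all reachable pairs.

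\begin{lemma}\label{aux}
There exist $\bar V\in\Omega$ and $\bar J=\begin{bmatrix}\bar H&\bar K\end{bmatrix}\in\mathbb R^{\nu\times(\nu+m)}$ such that $\bar H$ is $\beta$-stable, $\bar J_{ab}=0$ unless $(a,b)$ is reachable, and
\begin{equation}\label{syl}
\bar VA=\bar H\bar V+\bar KC .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{U}, $k\in\mc U_j\cap\mc M$ implies $\mc U_k\subseteq\mc U_j$. Let $\mc U$ be minimal with respect to inclusion among the sets $\mc U_j$, $j\in\mc M$. Then $\mc U_k=\mc U$ for all $k\in\mc U\cap\mc M$, so different minimal sets have no node of $\mc M$ in common. For such $k$ we have $\mc R_k\subseteq\mc U$, and (A1) gives $\sum_{j\in\mc U}n_j\geq n-\rank C_{\mc U}$.

For each minimal set $\mc U$, apply Lemma \ref{luen} to the observable pair $(C_{\mc U},A)$. Assign the $n-\rank C_{\mc U}$ rows of the resulting equation to distinct state components of nodes in $\mc U$. To each remaining state component assign a zero row of $V$, the diagonal entry $-\beta-1$ in $H$, and no other coefficients. This yields a solution $V^0$, $J^0=\begin{bmatrix}H^0&K^0\end{bmatrix}$ of \eqref{syl} that uses only reachable pairs, with $H^0$ $\beta$-stable. For $j\in\mc M$, the set $\mc U_j$ contains a minimal set, so $\Lambda_{\mc U_j}(V^0)$ has full column rank.

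It remains to move $V^0$ into $\Omega$. Let $J_j^0$ be the submatrix of $J^0$ formed by the rows of node $j\in\mc M$ and the columns of the nodes in $\mc U_j$. For $V$ near $V^0$, replace it by
\[
J_j(V):=J_j^0+\big(V_jA-J_j^0\Lambda_{\mc U_j}(V)\big)\Lambda_{\mc U_j}(V)^\dagger .
\]
Then $J_j(V)\Lambda_{\mc U_j}(V)=V_jA$, so \eqref{syl} still holds. Also, $J_j(V)\to J_j^0$ as $V\to V^0$, so $\beta$-stability persists in a neighbourhood of $V^0$. Since $\Omega$ is dense, we can take $\bar V\in\Omega$ in this neighbourhood.
\end{proof}

Next, we generate the reachable couplings from direct ones. Let $\mathbf e_a$ be the $a$th unit vector of $\mathbb R^{\nu+n}$, let $\ell_b$ be the $b$th row of $\diag\{I_\nu,C\}$, and put $E_{ab}=\mathbf e_a\ell_b$ for $a\leq\nu$. With $\zeta=\col(z,x)$ and $A_0=\diag\{0,A\}$, the plant and the system $\dot z=J(t)\xi$ together read
\begin{equation}\label{joint}
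\dot\zeta=\Big(A_0+\sum_{a,b}J_{ab}(t)E_{ab}\Big)\zeta .
\end{equation}
For $c\leq\nu$ we have $\ell_b\mathbf e_c=\delta_{bc}$, and therefore $E_{ab}E_{cd}=\delta_{bc}E_{ad}$. The next lemma is a product version of the bracket construction along paths in \cite{MGE}.

\begin{lemma}\label{factor}
For every reachable pair $(a,b)$, the matrix $e^{\theta E_{ab}}$ is a product of factors $e^{\theta_lE_{a_lb_l}}$. Here the $(a_l,b_l)$ form a finite list of direct pairs that does not depend on $\theta\in\mathbb R$, and $\theta_l\to0$ as $\theta\to0$.
\end{lemma}

\begin{proof}
For direct pairs, which include all pairs $(a,a)$, there is nothing to prove. Otherwise, \eqref{U} provides a sequence $a=c_0,c_1,\dots,c_s=b$ in which consecutive pairs are direct. Take a shortest one, so that its members are distinct and $s\geq2$. The matrices $X=E_{ac_1}$ and $Y=E_{c_1b}$ satisfy $X^2=Y^2=YX=0$ and $XY=E_{ab}$. Multiplying out gives
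\[
e^{\phi X}e^{\psi Y}e^{-\phi X}e^{-\psi Y}=I+\phi\psi XY=e^{\phi\psi E_{ab}} .
\]
Take $\phi=|\theta|^{1/2}$ and $\psi=\mathrm{sign}(\theta)|\theta|^{1/2}$, and apply induction on $s$ to the two factors $e^{\pm\psi Y}$.
\end{proof}

All factors are close to the identity. This will keep $V(t)$ inside $\Omega$, even if (A1) holds with equality and no node has a state to spare.

\begin{lemma}\label{per}
There exist $\tau>0$, a piecewise constant $\tau$-periodic matrix $J(t)$, and a continuous $\tau$-periodic matrix $V(t)\in\Omega$ such that:
\begin{itemize}
\item[(i)] for each $t$, $J(t)$ has at most one nonzero entry, and its position is a direct pair;
\item[(ii)] all solutions of \eqref{plant} and $\dot z=J(t)\xi$ satisfy $z(t)-V(t)x(t)=O(e^{-\beta t})$.
\end{itemize}
\end{lemma}

\begin{proof}
The statement is void if $\nu=0$. Otherwise, take $\bar V$ and $\bar J$ from Lemma \ref{aux}, and put
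\[
\bar E:=\sum_{a,b}\bar J_{ab}E_{ab}=\begin{bmatrix}\bar H&\bar KC\\0&0\end{bmatrix}.
\]
The product of the matrices $e^{\tau\bar J_{ab}E_{ab}}$ over all reachable pairs, in a fixed order, equals $I+\tau\bar E+O(\tau^2)$. Applying Lemma \ref{factor} to each of them, we obtain
\[
e^{\theta_LE_{a_Lb_L}}\cdots e^{\theta_1E_{a_1b_1}}=I+\tau\bar E+O(\tau^2).
\]
Here $L$ and the direct pairs $(a_l,b_l)$ are independent of $\tau$, and $\theta_l\to0$ as $\tau\to0$.

Let $\tau<1/L$. On $[(l-1)\tau^2,l\tau^2)$, $l=1,\dots,L$, let $J(t)$ have the single entry $\theta_l/\tau^2$ in position $(a_l,b_l)$. Put $J(t)=0$ on $[L\tau^2,\tau)$, and extend $J$ periodically. The transition matrix of \eqref{joint} from time $0$ to time $t$ has the form
\[
\Phi(t)=\begin{bmatrix}\Phi_1(t)&\Phi_2(t)\\0&e^{At}\end{bmatrix}.
\]
The transition over the $l$th subinterval is $\exp(\tau^2A_0+\theta_lE_{a_lb_l})=e^{\theta_lE_{a_lb_l}}+O(\tau^2)$. Consequently, as $\tau\to0$,
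\begin{equation}\label{mono}
\Phi(\tau)=I+\tau(A_0+\bar E)+O(\tau^2),\qquad \sup_{0\leq t\leq\tau}\|\Phi(t)-I\|\to0 .
\end{equation}

Consider the linear equation $V_\tau e^{A\tau}=\Phi_1(\tau)V_\tau+\Phi_2(\tau)$ for $V_\tau$. After subtracting $V_\tau$ and dividing by $\tau$, it becomes
\[
V_\tau\big(A+O(\tau)\big)=\big(\bar H+O(\tau)\big)V_\tau+\bar KC+O(\tau).
\]
Since $\beta>\alpha_0$, the matrices $A$ and $\bar H$ have no common eigenvalue. So for small $\tau$ there is a unique solution, and $V_\tau\to\bar V$ by \eqref{syl}. Define
\[
V(t):=\big(\Phi_1(t)V_\tau+\Phi_2(t)\big)e^{-At}.
\]
We have $\Phi(\tau)\col(V_\tau,I)=\col(V_\tau,I)e^{A\tau}$ and $\Phi(t+\tau)=\Phi(t)\Phi(\tau)$, so $V$ is $\tau$-periodic. By \eqref{mono}, $V(t)\to\bar V$ uniformly in $t$. As $\Omega$ is open, $V(t)\in\Omega$ for all $t$ if $\tau$ is small.

Finally, $z(t)-V(t)x(t)=\Phi_1(t)\big(z(0)-V_\tau x(0)\big)$. By \eqref{mono}, the eigenvalues of $\Phi_1(\tau)$ are $1+\tau\lambda+o(\tau)$, where $\lambda$ runs through the eigenvalues of $\bar H$. Their moduli are $1+\tau\,\mathrm{Re}\,\lambda+o(\tau)$, which is less than $e^{-\beta\tau}$ for small $\tau$. Hence $\Phi_1(t)=O(e^{-\beta t})$.
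\end{proof}

The periodic observer for a general pattern is now obtained as follows.
\begin{itemize}
\item[1] Compute $\bar V$ and $\bar J$ as in Lemma \ref{aux}.
\item[2] Choose $\tau$ small, and form $J(t)$ and $V(t)$ as in Lemma \ref{per}.
\item[3] Put
\begin{equation}\label{obs}
\dot z=J(t)\xi,\qquad \hat x_i=\Lambda_{\mc R_i}(V(t))^\dagger\col(z_{\mc R_i},y_{\mc R_i}).
\end{equation}
\end{itemize}
This system has the form \eqref{pat}, and $e_i=\Lambda_{\mc R_i}(V(t))^\dagger\col(z_{\mc R_i}-V_{\mc R_i}(t)x,0)$. The first factor is continuous and periodic, hence bounded. Thus $e_i=O(e^{-\beta t})$.

We turn to observers that exchange only estimates. The one scalar that is needed at a given moment can be carried by the estimates themselves.

\begin{lemma}\label{embed}
For the pattern \eqref{induced}, (A1) is equivalent to (B1), and (A2) is equivalent to (B2). If these conditions hold, there is a linear periodic observer \eqref{est} with orders $n_1,\dots,n_N$ and rate $\alpha$.
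\end{lemma}

\begin{proof}
For a root $r$ we have $\mc R_r=\{r\}$, and every $\mc R_i$ contains a root. This gives the first equivalence. The set of nodes with a live path to $i$ satisfies \eqref{U}, so it contains $\mc U_i$. On the other hand, $\mc U_i$ is a union of sets $\mc R_j$, and it contains $\mc N_j$ for each $j\in\mc U_i\cap\mc M$. So a live edge that ends in $\mc U_i$ also starts in $\mc U_i$. Hence the two sets coincide, which gives the second equivalence.

Take $J(t)$ and $V(t)$ from Lemma \ref{per}. Each node $k$ first forms a provisional estimate $\tilde x_k$. A root uses the formula in \eqref{obs}. Every other node fixes a parent $\pi(k)\in\mc D_k$ and puts $\tilde x_k=\hat x_{\pi(k)}$.

Suppose that $J_{ab}(t)\neq0$ and $o(b)\neq o(a)$. By \eqref{induced}, there is a path $k_0,\dots,k_s$ in $\mc D$ with $k_0=o(b)$ and $k_s\in\mc N_{o(a)}$. We fix one such path for each pair. Let $v$ be the $b$th row of $\col(V(t),C)$. It is nonzero, continuous and periodic, so $v^\dagger=v^T/(vv^T)$ is bounded. Along the path, put
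\[
\hat x_{k_q}=\tilde x_{k_q}+v^\dagger(\omega_q-v\tilde x_{k_q}),\qquad \omega_0=\xi_b,\quad \omega_q=v\hat x_{k_{q-1}}\ \ (q\geq1).
\]
At all other nodes, and at times at which there is no such pair, put $\hat x_k=\tilde x_k$.

By induction, $v\hat x_{k_q}=\omega_q=\xi_b$ for all $q$. Node $o(a)$ therefore reads $\xi_b=v\hat x_{k_s}$ exactly, and $\dot z=J(t)\xi$ is realized in the form \eqref{est}. Each error $e_k$ equals either $\tilde x_k-x$ or
\[
(I-v^\dagger v)(\tilde x_k-x)+v^\dagger(\xi_b-vx),
\]
where $\xi_b-vx$ is zero or a component of $z-V(t)x$. Induction along $\mc D$, starting at the roots, gives $e_k=O(e^{-\beta t})$.
\end{proof}

Our last construction has constant gains. Each estimate now carries $g$ fixed linear combinations of filtered measurements.

\begin{lemma}\label{lti}
If (B2) holds, there is an LTI observer \eqref{est} with rate $\alpha$ that has $n-p_r$ states at each root $r$, $g$ states at each relay, and no other states.
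\end{lemma}

\begin{proof}
Call a node \emph{static} if it is neither a root nor a relay, and put $\gamma=\beta+1$. For static nodes let $\mc I_i=\mc D_i$ and $q_i(s)=1$. For the other nodes let $\mc I_i=\mc N_i$ and $q_i(s)=s+\gamma$. Every live edge $(j,i)$ has $j\in\mc I_i$, and every $q_i(A)$ is nonsingular.

\emph{Choice of the coefficients.} Let $W=[w_{ij}]$ be a real matrix with $w_{ij}=0$ unless $j\in\mc I_i$. If $W$ is small, then for all $G_i\in\mathbb R^{g\times m_i}$ the equations
\begin{equation}\label{Z}
Z_i\,q_i(A)=G_iC_i+\sum_jw_{ij}Z_j,\qquad i\in\mc N,
\end{equation}
have a unique solution $Z_i\in\mathbb R^{g\times n}$. If $Av=\lambda v$, they imply
\[
Z_iv=\sum_kt_{ik}(\lambda)G_kC_kv,\qquad [t_{ik}(\lambda)]:=\big(\diag\{q_i(\lambda)\}-W\big)^{-1}.
\]
For $k\in\mc U_i$, the rational function $t_{ik}(\lambda)$ of the weights is not identically zero. Indeed, it is nonzero if the nonzero weights are exactly those on one simple live path from $k$ to $i$. So we can fix a small $W$ such that $\sum_j|w_{ij}|\leq1$ and $t_{ik}(\lambda)\neq0$ for all $i$, all $k\in\mc U_i$ and all eigenvalues $\lambda$ of $A$.

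By (B2) and the Hautus test, $\col(t_{ik}(\lambda)C_k)_{k\in\mc U_i}$ is injective on the eigenspace of $\lambda$, which has dimension at most $g$. For given $i$ and $\lambda$, there are thus complex matrices $G_k$ for which $\sum_kt_{ik}(\lambda)G_kC_k$ is injective on this eigenspace. Injectivity follows from the nonvanishing of a minor, which is a polynomial in the $G_k$. Hence one real choice of the $G_k$ works for all $i$ and $\lambda$. With this choice, all pairs $(Z_i,A)$ are observable.

\emph{The observer.} Node $i$ forms $u_i=G_iy_i+\sum_jw_{ij}Z_j\hat x_j$. A static node puts $\sigma_i=u_i$, and a relay runs $\dot\sigma_i=-\gamma\sigma_i+u_i$. Both fix a parent $\pi(i)\in\mc D_i$ and produce
\begin{equation}\label{nonroot}
\hat x_i=\hat x_{\pi(i)}+Z_i^\dagger(\sigma_i-Z_i\hat x_{\pi(i)}).
\end{equation}
For these nodes put $\Gamma_i=I_g$.

For a root $r$, let the columns of $\Gamma_r$ be an orthonormal basis of $Z_r\ker C_r$. Let $F_r$ consist of $p_r$ independent rows of $C_r$, so that $\tilde y_r=F_rx$ is part of $y_r$. The matrix $\tilde F_r=\col(F_r,\Gamma_r^TZ_r)$ has kernel $\ker C_r\cap\ker Z_r$. It follows that $\tilde F_r$ has full row rank and that $(\tilde F_r,A)$ is observable. Let $\tilde V_r,\tilde H_r,\tilde K_r$ be given by Lemma \ref{luen} for this pair. The root runs
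\begin{align*}
\dot\sigma_r&=-\gamma\sigma_r+\Gamma_r^Tu_r,\qquad \dot\eta_r=\tilde H_r\eta_r+\tilde K_r\col(\tilde y_r,\sigma_r),\\
\hat x_r&=\col(\tilde V_r,\tilde F_r)^{-1}\col(\eta_r,\tilde y_r,\sigma_r).
\end{align*}
It has $n-p_r$ states, and the whole system has the form \eqref{est}.

\emph{The errors.} Put $\epsilon_i=\sigma_i-\Gamma_i^TZ_ix$ and $d_i=\sum_jw_{ij}Z_je_j$. By \eqref{Z}, $u_i=Z_iq_i(A)x+d_i$. Hence $\epsilon_i=d_i$ at static nodes, and $\dot\epsilon_i=-\gamma\epsilon_i+\Gamma_i^Td_i$ at roots and relays.

At a root, $C_re_r=0$ and $\Gamma_r^TZ_re_r=\epsilon_r$, so $Z_re_r=\Gamma_r\epsilon_r$. At the other nodes, \eqref{nonroot} gives $Z_ie_i=Z_iZ_i^\dagger\epsilon_i$. In all cases $\|Z_ie_i\|\leq\|\epsilon_i\|$. Let $\rho(t)$ be the maximum of $\|\epsilon_i(t)\|$ over the roots and relays. Induction along $\mc D$ gives $\|Z_ie_i\|\leq\rho$ for all $i$, and hence $\|d_i\|\leq\rho$. Therefore
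\[
\rho(t)\leq e^{-\gamma t}\rho(0)+\int_0^te^{-\gamma(t-s)}\rho(s)\,ds ,
\]
and Gronwall's inequality yields $\rho(t)\leq e^{-\beta t}\rho(0)$. The error $\eta_r-\tilde V_rx$ satisfies a linear equation with the $\beta$-stable matrix $\tilde H_r$ and the input $\tilde K_r\col(0,\epsilon_r)$. So $e_r=O(e^{-\beta t})$ at the roots. By \eqref{nonroot} and induction along $\mc D$, the same holds at all nodes.
\end{proof}

\section{Minimality of the order}

We use the Borsuk--Ulam theorem \cite{Mat}: a continuous map from a sphere about the origin of a $k$-dimensional Euclidean space into $\mathbb R^l$, with $l<k$, takes the same value at some pair of antipodal points.

\begin{lemma}\label{conv}
If an observer \eqref{pat} has rate $\alpha_0$, then (A1) and (A2) hold.
\end{lemma}

\begin{proof}
Let $\beta>\alpha_0$ be as in the definition of the rate. Then
\begin{equation}\label{slow}
\|e^{-At}\|\,e^{-\beta t}\to0\quad\text{as }t\to\infty .
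\end{equation}
Fix a node $i$, and take $z(0)=0$ throughout.

By \eqref{U}, the states $z_{\mc U_i}$ satisfy a system of differential equations whose only input is $y_{\mc U_i}$, and $\hat x_i$ is a function of $t$, $z_{\mc U_i}$ and $y_{\mc U_i}$. If $x_0$ is unobservable for $(C_{\mc U_i},A)$, then the initial states $x_0$ and $0$ lead to the same $\hat x_i$. Thus $e^{At}x_0=O(e^{-\beta t})$, and \eqref{slow} gives $x_0=0$. This proves (A2).

For $c=1,2,\dots$, consider the set of all $x(0)$ such that $\|e_i(t)\|\leq ce^{-\beta t}$ for all $t\geq0$. These sets are closed, by continuous dependence on initial states, and they cover $\mathbb R^n$. By Baire's theorem, one of them contains a closed ball, say with centre $x^*$ and radius $\delta>0$.

Suppose that $\sum_{j\in\mc R_i}n_j<\dim\ker C_{\mc R_i}$. Fix $t$, and consider the initial states $x(0)=x^*+u$ with $\|u\|=\delta$ and $u\in e^{-At}\ker C_{\mc R_i}$. They all give the same value of $y_{\mc R_i}(t)$. By the Borsuk--Ulam theorem, some pair $\pm u$ also gives the same value of $z_{\mc R_i}(t)$, and hence the same $\hat x_i(t)$. The two plant states at time $t$ differ by $2e^{At}u$, so $\|e^{At}u\|\leq ce^{-\beta t}$. It follows that $\delta\leq c\|e^{-At}\|e^{-\beta t}$ for every $t$, which contradicts \eqref{slow}. This proves (A1).
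\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{mainE}]
Theorem \ref{main} follows from the construction \eqref{obs} and Lemma \ref{conv}. Every observer \eqref{est} is an observer \eqref{pat} with the pattern \eqref{induced}. Theorem \ref{mainE} therefore follows from Lemmas \ref{embed}, \ref{lti} and \ref{conv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) All nodes are roots, so (B1) gives the lower bound. Take $n_i=n-p_i$. The set $\mc U_i$ either contains a node with $p_j=n$, or it contains all neighbours of its members and then equals $\mc N$. In both cases (B2) holds.

For the remaining parts, note that every $\mc D$ has a root, so $\mu\geq n-p_{\max}$. If $p_r=n$ for some $r$, then $\mu=0$, since $x$ can be copied along a spanning tree directed away from $r$. In proving the upper bounds we may thus assume $p_{\max}<n$. Each construction below has a single root $r$ with $n_r=n-p_r\geq1$. The claims on LTI observers follow from Theorem \ref{mainE}.

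(b) Let $p_r=p_{\max}$. Take a spanning tree directed away from $r$, and a leaf $l\neq r$. Let $\mc D$ consist of the tree and all edges that enter $l$. It is acyclic, because none of its edges leaves $l$. Put $n_l=0$, and $n_i=1$ for $i\notin\{r,l\}$. Then all edges are live, so (B2) holds.

(c) If $\mc G$ is Hamiltonian, let $p_r=p_{\max}$, and let $\mc D$ be a Hamiltonian cycle with the edge into $r$ removed. Without any relay, the whole cycle is live. The 2-connected case follows from the construction in (d).

(d) Fix $r$. In each block, let $s$ be the node nearest to $r$. This node is $r$ itself or a cut vertex. Choose a neighbour $s'$ of $s$ in the block, order the block as in Lemma \ref{st}, and put all its forward edges into $\mc D$. Every cycle lies in one block, so $\mc D$ is acyclic, and $r$ is its only root. Give one state to each cut vertex other than $r$. In each block, every node lies on a path in $\mc D$ from $s$ to $s'$, and the edge $(s',s)$ is live. Hence the live edges form a strongly connected graph on $\mc N$, and $\mu\leq n-p_r+\kappa_r$.

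Now let $N\geq3$, and suppose that no output can be removed. Then no $C_k$ has all its rows in the span of the rows of the other output matrices, so $n-p_r\geq N-1\geq2$ for all $r$. Consider any $\mc D$ and any achievable orders. By (B2), the live edges form a strongly connected graph on $\mc N$. Let $\mc K$ be the set of cut vertices, $\mc K_0=\mc K\setminus\mc M$, and $\mc Z$ the set of roots. We claim that $|\mc Z|\geq|\mc K_0|+1$.

Form the tree whose vertices are the blocks and the cut vertices, each cut vertex being joined to the blocks that contain it. Deleting $\mc K_0$ from this tree leaves at least $|\mc K_0|+1$ components, each of which contains a block. Fix an ordering of $\mc N$ in which all edges of $\mc D$ point forward. For a given component, let $k$ be the first node in the union of its blocks. A simple path between two nodes of a block stays in that block, so some live edge enters $k$ from within this union. By the choice of $k$, this edge is not in $\mc D$. Hence $k\in\mc M$, and so $k\notin\mc K_0$. All blocks that contain $k$ therefore belong to the given component. It follows that $k$ precedes all its neighbours, so it is a root, and that different components give different roots. This proves the claim.

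Let $\chi_r=1$ if $r\in\mc K$, and $\chi_r=0$ otherwise. By (B1), no root is in $\mc K_0$, and
\[
\nu\geq\sum_{r\in\mc Z}(n-p_r-\chi_r)+|\mc K|-|\mc K_0| .
\]
Each term of the sum is at least $1$. Keeping one term and applying the claim to the others, we get $\nu\geq n-p_r-\chi_r+|\mc K|=n-p_r+\kappa_r$ for a root $r$.
\end{proof}

\begin{remark}\label{gap}
Constant gains can be far from optimal. Let $\mc G$ be the undirected path $1,\dots,N$. Take $A=\diag\{I_g,0_g\}$, $C_1=\begin{bmatrix}I_g&0\end{bmatrix}$, $C_N=\begin{bmatrix}0&I_g\end{bmatrix}$, and no other measurements. Corollary \ref{cor}(b) gives $\mu\leq g+N-2$. However, every LTI observer \eqref{est} with rate $0$ has order at least $g(N-1)=n(N-1)/2$. In particular, the LTI bound in Corollary \ref{cor}(b) is sharp.

To see this, assign each link $\{i,j\}$ to an end $i$ with $(j,i)\notin\mc D$. The part of the path on the side of $i$ contains one sensor. Let $z(0)=0$, and let $x(0)$ range over the $g$-dimensional eigenspace that this sensor does not see, with eigenvalue $\lambda\in\{0,1\}$. The only nonzero input of this part of the observer is then the term in $\dot z_i$ that contains $\hat x_j$, and this term has dimension $n_i$. So the rational matrix $\Psi(s)$ that maps $x(0)$ to the Laplace transform of $\hat x_i$ has rank at most $n_i$. Since $e_i$ decays exponentially, $(s-\lambda)\Psi(s)$ tends to the inclusion map of the eigenspace as $s\to\lambda$. Hence $n_i\geq g$. A node to which two links are assigned is a root without measurements, so it has $n_i\geq2g$ by (B1). Summing over the $N-1$ links gives the bound.
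\end{remark}

\begin{remark}
In the architecture of \cite{WM}, no signal is forwarded instantaneously over more than one edge. Let $(C,A)$ be observable, and let $\mc G$ be strongly connected with all in- and out-degrees equal to $d$. The minimal order then lies between $Nn/(d+1)-\sum_ip_i$ and $N\lceil n/(d+1)\rceil$. The lower bound is obtained by summing (A1), and the upper bound by taking $n_i=\lceil n/(d+1)\rceil$.

Time-varying gains matter in this architecture too. Take the edges $(i,i+1)$ and $(N,i)$ for $i<N$, with $A=0$, $C_1=I_n$ and no other measurements. The orders $(0,1,\dots,1,n)$ satisfy (A1) and (A2), so $n+N-2$ states suffice. For $1<i<N$, the nodes $i+1,\dots,N$ have $z_i$ as their only input. The rank argument of Remark \ref{gap} shows that an LTI observer needs $n_i\geq n$ for these $i$, so it has at least $n(N-2)$ states.
\end{remark}

\begin{remark}
The length of the feedthrough chains in \eqref{est} can be traded against the order. Under the assumptions of Corollary \ref{cor}, require that all paths in $\mc D$ have length at most $d$. Let $\mu_d^*$ be the minimum of $\sum_{r\in\mc Z}(n-p_r)$ over the sets $\mc Z$ from which every node can be reached in at most $d$ steps. The least achievable order then lies between $\mu_d^*$ and $\mu_d^*+N-1$. Indeed, the roots form such a set. Conversely, take for $\mc D$ a shortest path forest from $\mc Z$, and give one state to every other node. Condition (B2) then holds as in the proof of Corollary \ref{cor}(a).
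\end{remark}

\begin{remark}
With redundant sensors, computing $\mu$ is NP-hard, even on undirected trees. Let the sets $T_1,\dots,T_q$ cover $\{1,\dots,l\}$, and take $A=0$ with $n=2l+q+1$. Join a centre $r$ to nodes $a_1,\dots,a_q$ without measurements, and join each $a_k$ to a node that measures the coordinates in $T_k$. Let $r$ measure all coordinates beyond the first $l$. Then $\mu\leq l+q$, while any root other than $r$ needs more than $l+q$ states. So an optimal $\mc D$ is the tree directed away from $r$, and (B2) says that the sets $T_k$ with $a_k\in\mc M$ form a cover. Thus $\mu-l$ is the size of a smallest set cover, which is NP-hard to compute \cite{Karp}.
\end{remark}

\begin{remark}
The theorems also settle the problem for a single rate $\alpha$ with $0\leq\alpha<\alpha_0$. The conditions must then be applied to the restriction of \eqref{plant} to the spectral subspace of the eigenvalues with $\mathrm{Re}\,\lambda\geq-\alpha$. For necessity, take $x(0)$ in this subspace, project the estimates in \eqref{pat} onto it, and use Lemma \ref{conv}. For sufficiency, design the observer for the restricted plant. It is linear with bounded gains, and its free motion decays uniformly at a rate larger than $\alpha$. The omitted modes enter it as an additive input that also decays at a rate larger than $\alpha$.
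\end{remark}

\section{Conclusions}

For every fixed information pattern, we have characterized the local orders with which a distributed observer can converge arbitrarily fast. Linear observers with periodic gains achieve all orders that locally Lipschitz nonlinear time-varying observers can achieve. For an observable plant and a strongly connected network of $N\geq2$ nodes that exchange only estimates, the order $Nn-\sum_ip_i$ of \cite{Han} is minimal if direct feedthrough of received estimates is excluded. With feedthrough along an acyclic subgraph, at most $n-\max_ip_i+N-2$ states are needed, and constant gains attain the minimum for cyclic $A$.

The periodic design requires a common clock and may use large gains. We have also assumed exact measurements and communication without delay. The minimal order under constraints on noise amplification or link delays remains to be investigated.

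\end{document}
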